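# The Regret Frontier of Hybrid Reinforcement Learning in Adversarial Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Markov Decision Processes (MDPs) with adversarial losses and unknown transitions, in which every episode reveals one trajectory of the learner and one of a fixed behavior policy. For a number of episodes $T$ at least polynomial in the size of the MDP, we obtain regret $\widetilde O(\sqrt T\min\{H\sqrt{\mathcal C(\pi)},H^{3/2}SA\})$ against every policy $\pi$, where $\mathcal C(\pi)$ is its coverage ratio. This improves the two branches of the bound of Cheng, Zhou and Ji (2026) by factors of at least $\sqrt{SA}$ and $H^{3/2}S$. The bound belongs to a one-parameter family, and a matching lower bound shows that this family is the whole Pareto frontier up to logarithmic factors. Our algorithm also exploits partial coverage: it pays for on-policy exploration only at the state-action pairs that the behavior policy rarely visits.

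## 1. Introduction

A reinforcement learning (RL) agent can learn from its own trajectories or from those of another policy. Its own trajectories protect it against every comparator, at a cost that grows with the size of the MDP. Those of a behavior policy are free, but they help only where that policy goes. *Hybrid* RL seeks both benefits.

Cheng, Zhou and Ji (2026) introduced hybrid RL with adversarial losses. With horizon $H$, $S$ states, $A$ actions and unknown transitions, their main result (Theorem 6) bounds the expected regret against every $\pi$ by

$$\widetilde O\Big(\sqrt T\min\big\{H^3S^2A,\ H\sqrt{SA\,\mathcal C(\pi)}+\mathcal C(\pi)+H^{3/2}\sqrt{S\,\mathcal C(\pi)}\big\}\Big).\tag{1}$$

They leave the tight frontier open. In particular, they ask whether $\widetilde O(\sqrt{T\min\{A,\mathcal C(\pi)\}})$ is possible in multi-armed bandits (MAB).

Bound (1) has two further limitations. Its coverage branch depends polynomially on $S$ and $A$. Moreover, that branch becomes infinite as soon as the comparator uses one state-action pair that the behavior policy misses. Our contributions address all three issues:

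- **Upper bound (Theorem 3).** We remove $S$ and $A$ from the coverage branch and reduce the worst-case branch to $H^{3/2}SA\sqrt T$. Rarely visited pairs can also be deleted from the coverage ratio, at a price proportional to their number. The behavior policy need not be known.
- **Lower bounds (Theorems 1 and 4).** As a function of coverage, the regret of every algorithm is matched up to logarithms by one tuning of ours. In MAB we give a lower bound for each individual behavior policy, and the answer to the question above is negative.

| Setup | On-Policy | Hybrid (Cheng et al.) | Hybrid (**this work**) |
|---|---|---|---|
| MAB | $\sqrt{AT}$ | $\sqrt T\min\{A,\sqrt{\mathcal C}\}$ | $\sqrt T\,(\sqrt{1+\mathcal C_\theta}+u_\theta)$ |
| MDP (unknown transition) | $H^{3/2}\sqrt{SAT}$ | Eq. (1) | $\sqrt T\,(H\sqrt{H+\mathcal C_\theta}+\sqrt H\,u_\theta)$ |

*Table 1.* Regret for large $T$, without logarithms. The partial coverage ratio $\mathcal C_\theta$ and the number $u_\theta$ of rarely visited pairs are given in Definition 1. The last column holds simultaneously for all admissible $\theta$, including the endpoints $(\mathcal C_\theta,u_\theta)=(\mathcal C,0)$ and $\mathcal C_\theta=0$, $u_\theta\le HSA$.

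## 2. Related Work

**On-Policy RL** with adversarial losses and unknown transitions was developed by Rosenberg & Mansour (2019) and Jin et al. (2020). Li & Tsuchiya (2026) and Zhang (2026) recently attained the minimax rate, which is $\widetilde O(H^{3/2}\sqrt{SAT})$ in our notation. Both feed a temporal-difference correction to an update regularized by entropy and a log-barrier. Our base algorithm adopts these ideas. From Zhang it also takes fixed-policy blocks split by a coin, and second-order error bounds in Hellinger distance. Neither work uses a behavior policy, so inserting them into the framework of Cheng et al. would not improve the coverage branch of (1).

**Off-Policy RL** with adversarial losses was studied by Gabbianelli et al. (2023) for bandits and by Bacchiocchi et al. (2024) for known transitions. Cheng et al. (2026) treat unknown transitions.

**Hybrid RL** is mostly studied with stochastic losses (Xie et al., 2021). In that setting, Tan & Xu (2024) split the state-action space into an offline part and an online part. Our partial-coverage bound is an adversarial counterpart. The cost of favoring one comparator was determined for ordinary bandits by Lattimore (2015). Our lower bounds extend his argument and use an MDP adapted from Domingues et al. (2021).

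## 3. Multi-Armed Bandits

We first describe the trade-off in the simplest case, and then turn to MDPs in Section 4. All proofs are in the appendices. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $A\ge2$ throughout.

### 3.1. Preliminaries of Adversarial MAB

Losses $\ell_1,\dots,\ell_T\in[0,1]^A$ are fixed in advance. In round $t$ the learner sees the losses of its own action $a_t\sim\pi_t$ and of an independent action $a_t^{\rm B}\sim\pi^{\rm B}$. The regret is $R(\pi)=\sum_t\langle\pi_t-\pi,\ell_t\rangle$, and the coverage ratio is $\mathcal C(\pi)=\sum_a\pi(a)/\pi^{\rm B}(a)$, with $0/0=0$.

### 3.2. MAB with Hybrid Feedback

Define

$$u_\theta=|\{a:\pi^{\rm B}(a)<2\theta\}|,\qquad \mathcal W_\beta=\inf_{\theta>0}\big(\theta^{-1/2}+u_\theta/\sqrt\beta\big).$$

**Theorem 1.** *Let $\beta\in[1,A]$ and $T\ge A^{18}$. For every behavior policy:*

*(i) Algorithm 2 ensures $\mathbb E[R(\pi)]=\widetilde O\big(\sqrt T\min\{\sqrt{\beta+\mathcal C(\pi)},\mathcal W_\beta\}\big)$ for all $\pi$.*

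*(ii) Suppose an algorithm has expected regret at most $\sqrt{\beta T}$ against some fixed action on all loss sequences. Then its expected regret is $\Omega(\mathcal W_\beta\sqrt T)$ against some action on some loss sequence.*

*Remark 1.* The two parts match whenever some action has coverage ratio at most $\beta$. If $\pi^{\rm B}$ is a point mass, then $\mathcal W_\beta\ge(A-1)/\sqrt\beta$, and (ii) is essentially Lattimore's bound. Regret $\widetilde O(\sqrt T)$ against the covered action then forces $\widetilde\Omega(A\sqrt T)$ against another. This rules out $\widetilde O(\sqrt{T\min\{A,\mathcal C(\pi)\}})$.

## 4. Markov Decision Process

### 4.1. Preliminaries of Adversarial MDP

**Interaction Protocol.** We use the model of Cheng et al. and regard states at different steps as distinct. Step 1 has one initial state, steps $2,\dots,H$ have $S$ states each, and step $H$ leads to a terminal state. Let $\mathcal X$ be the set of state-action pairs $x=(s,a)$, and put $N=HSA\ge|\mathcal X|$.

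The transition $P(\cdot\mid x)$ is unknown, and the losses $\ell_t\in[0,1]^{\mathcal X}$ are fixed in advance. In episode $t$ the learner executes a Markov policy $\pi_t$. It observes its trajectory, an independent trajectory of $\pi^{\rm B}$, and the losses along both. MAB is the case $H=S=1$.

**Regret.** Let $q^{\pi,P'}(x)$ be the probability that $\pi$ visits $x$ under transition $P'$. Write $q^\pi=q^{\pi,P}$ and $\mu=q^{\pi^{\rm B}}$. The regret is $R(\pi)=\sum_t\langle q^{\pi_t}-q^\pi,\ell_t\rangle$.

For a set $\mathcal P$ of transitions, $\mathrm{OM}(\mathcal P)$ is the set of all $q^{\pi,P'}$ with $P'\in\mathcal P$. It is a polytope when $\mathcal P$ is given by intervals for the individual probabilities (Jin et al., 2020).

**Definition 1 (Partial Coverage).** For $\theta\ge0$, let

$$\mathcal C_\theta(\pi)=\sum_{x:\,\mu(x)\ge\theta}\frac{q^\pi(x)}{\mu(x)},\qquad u_\theta=|\{x:\mu(x)<2\theta\}|.$$

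The usual coverage ratio is $\mathcal C(\pi)=\mathcal C_0(\pi)\ge H$, and $u_0=0$. We write $\iota=4\log T$.

### 4.2. Challenge and Insights

In the design of Cheng et al., each base algorithm sees one type of feedback. None of them can learn a comparator partly from each source. We pool the two sources instead.

A base algorithm with occupancy $q$ that receives its own trajectory with probability $p$ observes $x$ at rate $\nu(x)=\mu(x)+pq(x)$. Over $m$ episodes, the averaged importance weight of $x$ has second moment of order $1+1/(m\nu(x))$. We choose a regularizer whose curvature cancels this factor. It uses entropy weighted by $1/\mu$ on covered pairs and a log-barrier on the set $U$ of remaining pairs.

After this cancellation, the law of total variance controls the stability term. The range of the regularizer involves only the coverage outside $U$ and the quantity $|U|/p$. Finally, a doubly robust estimator (cf. Jiang & Li, 2016) makes the bias from the unknown $P$ and $\mu$ a product of two small errors.

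### 4.3. Our Design and Main Results

**Base Algorithm.** Algorithm 1 takes an estimate $\tilde\mu$ of the behavior occupancy and an integer $n\le T$. Its guarantee requires that, entrywise,

$$\tilde\mu\ge1/T,\qquad\sqrt\mu\le\sqrt{\tilde\mu}\le\sqrt\mu+2\sqrt{\iota/n}.\tag{2}$$

---

**Algorithm 1** Pooled Follow-the-Regularized-Leader

**Input:** $U\subseteq\mathcal X$, $c\in[H,4N^2/H]$, $p\in(0,1]$, $\tilde\mu$, $n$.

**Define:** $m=\lceil c/H\rceil$, $\eta=\sqrt{m/(HT)}$, $\xi=N^{-6}$, $\zeta=T^{-2}$, $M=700H/(p\xi)$, and

$$\Psi(y)=\sum_x\big(\alpha_xy(x)\log y(x)-\lambda_x\log y(x)\big),\quad\alpha_x=\frac1\eta\Big(1+\frac{1\{x\notin U\}}{m\tilde\mu(x)}\Big),\quad\lambda_x=M+\frac{1\{x\in U\}}{\eta mp}.$$

Let $\mathcal P_0$ contain all transitions. **For** each block $k=1,2,\dots$ of $2m$ episodes:

1. From the trajectories received so far, compute visit counts $\mathrm{cnt}_k$ and the empirical transition $\bar P_k$. Let $\mathcal P_k$ consist of the $P'\in\mathcal P_{k-1}$ with $|\sqrt{P'(s'|x)}-\sqrt{\bar P_k(s'|x)}|\le\sqrt{\iota/\mathrm{cnt}_k(x)}$ for all $s'$ and all visited $x$.

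2. Let $\hat q_k$ minimize $\Psi(q+\zeta\mathbf 1)+\langle q,\sum_{j<k}g_j\rangle$ over
$$\mathcal K_k=\Big\{q\in\mathrm{OM}(\mathcal P_k):\sum_{x\notin U}q(x)/\tilde\mu(x)\le c\Big\}.$$
Write $\hat q_k=q^{\pi_k,\hat P_k}$ with $\hat P_k\in\mathcal P_k$, and propose $\pi_k$ throughout the block. If $\mathcal K_k$ is empty, propose the uniform policy from now on and stop updating.

3. Set $e=\min\{2,4S\iota/\mathrm{cnt}_k\}$, $\hat\nu=\tilde\mu+p\hat q_k$, and
$$\gamma_k=\frac\iota n+H\langle\hat\nu,e\rangle,\quad w=\frac1{\hat\nu+\gamma_k},\quad v=\frac1{\hat\nu+\gamma_k+\xi},\quad b=150H\sqrt{\gamma_k(\gamma_k+\xi)wv}.$$

4. After the block, a fair coin labels one half $I$ and the other $I'$. Set $\hat\ell(x)=\frac{v(x)}m\sum\ell_t(x)$, summing over the received visits to $x$ in $I$. Let $\hat Q,\hat V$ be the value functions of $\pi_k$ for transition $\hat P_k$ and loss $\hat\ell$.

5. Summing over the received visits to $x=(s,a)$ in $I'$, with observed successors $s'$, set
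$$g_k(x)=\hat Q(x)-\hat V(s)+\frac{w(x)}m\sum\big(\ell_t(x)+\hat V(s')-\hat Q(x)\big)-b(x).$$

---

**Theorem 2.** *Let $T\ge N^{18}$, assume (2), and run Algorithm 1 for at most $n$ episodes. Suppose that in each episode, conditionally on the past, it receives a behavior trajectory and, independently with probability $p$, an independent trajectory of its proposed policy $\pi_t$. Let $\tau$ be a random time within the run such that $\{\tau\ge t\}$ is determined before episode $t$. Then every $\pi$ with $\sum_{x\notin U}q^\pi(x)/\tilde\mu(x)\le c$ satisfies*

$$\mathbb E\sum_{t\le\tau}\langle q^{\pi_t}-q^\pi,\ell_t\rangle\le\kappa\iota^2H\sqrt T\Big(\sqrt c+\frac{1+|U|/\sqrt c}{p}\Big),$$

*where $\kappa\ge1$ is an absolute constant.*

**Meta Algorithm.** We combine logarithmically many copies using CORRAL (Agarwal et al., 2017). We use a version with additive bonuses, following Foster et al. (2020) and Dann et al. (2023).

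---

**Algorithm 2** Hybrid Learning with Pooled Feedback

**Input:** $\beta\in[H,N]$.

**Define:** $J=\lceil\log_2(N/\beta)\rceil$, $B=2\kappa\iota^2H\sqrt{\beta T}$, and $c_j=4^j\beta$ for $j=0,\dots,J$.

Play episode 1 arbitrarily. **For** $n=1,2,4,\dots$, run the following stage afresh on episodes $n+1,\dots,\min\{2n,T\}$.

Let $\bar\mu$ be the visit frequencies of the first $n$ behavior trajectories, and set $\tilde\mu=(\sqrt{\bar\mu}+\sqrt{\iota/n})^2$. Let $U_j$ contain the $\min\{|\mathcal X|,\lfloor2^j\beta\rfloor\}$ pairs with smallest $\tilde\mu$. Number the episodes of the stage from 1 and set $\rho_{0,j}=0$. In episode $t$:

1. Let $z_t$ minimize $\langle z,\sum_{t'<t}G_{t'}\rangle-16B\sum_j\log z_j$ over probability vectors with all $z_j\ge1/T$.

2. Let $\rho_{t,j}$ be the least power of two that is at least $\max_{t'\le t}1/z_{t',j}$. If $\rho_{t,j}>\rho_{t-1,j}$, restart copy $j$ of Algorithm 1 with input $(U_j,c_j,1/\rho_{t,j},\tilde\mu,n)$.

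3. Draw $i_t\sim z_t$, execute the proposal of copy $i_t$, and observe its total loss $L_t$. Give this trajectory to copy $i_t$ with probability $1/(\rho_{t,i_t}z_{t,i_t})$. Give the behavior trajectory to all copies.

4. Set $G_{t,j}=1\{i_t=j\}L_t/z_{t,j}-4B(\rho_{t,j}-\rho_{t-1,j})$.

---

Every update in these algorithms is a convex program of polynomial size.

**Theorem 3 (Main Result).** *Let $\beta\in[H,HSA]$ and $T\ge(HSA)^{18}$. Without knowing $P$ or $\pi^{\rm B}$, Algorithm 2 ensures, for every policy $\pi$ and every $\theta\in\{0\}\cup[T^{-1/2},\infty)$,*

$$\mathbb E[R(\pi)]\lesssim\iota^5H\sqrt T\Big(\sqrt{\beta+\mathcal C_\theta(\pi)}+\frac{u_\theta}{\sqrt\beta}\Big).\tag{3}$$

*In particular, taking $\theta=0$ and $\theta=2$,*

$$\mathbb E[R(\pi)]=\widetilde O\Big(H\sqrt T\Big(\sqrt\beta+\min\Big\{\sqrt{\mathcal C(\pi)},\frac{HSA}{\sqrt\beta}\Big\}\Big)\Big).\tag{4}$$

*For $\beta=H$ this is $\widetilde O\big(\sqrt T\min\{H\sqrt{\mathcal C(\pi)},H^{3/2}SA\}\big)$.*

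*Remark 2 (Benefit of Pooling).* Suppose that $u_\theta=O(H)$ and that $\pi$ uses a pair never visited by $\pi^{\rm B}$. Then (1) gives only $H^3S^2A\sqrt T$, whereas (3) with $\beta=H$ gives $H\sqrt{(H+\mathcal C_\theta(\pi))T}$.

*Remark 3 (Range of $T$).* Since regret is at most $HT$, the condition on $T$ can be replaced by an additive term $H(HSA)^{18}$. Bound (1) also suppresses a polynomial additive term (Cheng et al., Remark 9). We claim no improvement in that term.

### 4.4. The Frontier

Fix $H,S,A,T$. The *regret profile* $\mathcal R(c)$ of an algorithm is the supremum of $\mathbb E[R(\pi)]$ over all transitions, losses, behavior policies and comparators with $\mathcal C(\pi)\le c$.

**Theorem 4.** *Let $S\ge4$, $H\ge4\log_2S$ and $T\ge(HSA)^2$. Take any algorithm, even one that knows $\pi^{\rm B}$, and define $\beta$ by $\mathcal R(8H)=H\sqrt{\beta T}$. Then $\beta\gtrsim H$, and for all $c\ge8H$,*

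$$\mathcal R(c)\gtrsim H\sqrt T\Big(\sqrt\beta+\min\Big\{\sqrt c,\frac{HSA}{\sqrt\beta}\Big\}\Big).$$

When Theorems 3 and 4 both apply, run Algorithm 2 with this $\beta$ clipped to $[H,HSA]$. By (4), its profile is $\widetilde O(\mathcal R(c))$ simultaneously for all $c\ge8H$. Hence (4) is the Pareto frontier up to logarithms. In particular, any algorithm with regret $\widetilde O(H\sqrt{\mathcal C(\pi)T})$ has worst-case regret $\widetilde\Omega(H^{3/2}SA\sqrt T)$.

## 5. Conclusion

We determined the trade-off between coverage-dependent and worst-case regret in adversarial MDPs with unknown transitions, up to logarithms and for polynomially large $T$. Pooling the two feedback sources also gives guarantees under partial coverage. Several directions remain:

- reducing the requirement on $T$, which we have not optimized;
- finding the frontier when $H$ is much smaller than $\log S$;
- characterizing the frontier for each individual MDP and behavior policy, since $u_\theta$ also counts unreachable pairs.

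## A. Base Algorithm: Proof of Theorem 2

We use $c\le mH\le2c$, $m\le8N^2/H^2$, and $\eta H\le3N/\sqrt T\le1$.

### A.1. Approximation Errors

The successors recorded at a pair $x$ are i.i.d. Apply Lemma 2 with a union bound over $x$, $s'$ and the at most $2T$ possible counts. This shows that $P\in\mathcal P_k$ for all $k$, except with probability $4NSTe^{-\iota}\le1/T$.

Call block $k$ *live* if it fits within the run, starts no later than $\tau$, and has $P\in\mathcal P_k$. This property is determined at the start of the block. Live blocks form an initial segment, and $q^\pi\in\mathcal K_k$ in each of them. With $q_k=q^{\pi_k}$ and $\bar\ell_k$ the average loss of block $k$,

$$\mathbb E\sum_{t\le\tau}\langle q^{\pi_t}-q^\pi,\ell_t\rangle\le2m\,\mathbb E\sum_{k\text{ live}}\langle q_k-q^\pi,\bar\ell_k\rangle+2mH+H.\tag{5}$$

Until Section A.4, fix a live block, condition on its past, and drop the index $k$. Put

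$$\nu=\mu+pq,\qquad y=\hat q+\zeta\mathbf 1,\qquad\sigma=\sqrt{\gamma(\gamma+\xi)}.$$

Let $D_{\rm H}(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ be the Hellinger distance. Since $P,\hat P\in\mathcal P_k$, we have $D_{\rm H}^2(P(\cdot|x),\hat P(\cdot|x))\le e(x)$.

Consider the trajectory laws of $\pi_k$ that use $\hat P$ before step $h$ and $P$ from step $h$ on. Laws $h$ and $h+1$ differ only at step $h$, so their squared distance is at most $\sum_{x\text{ at step }h}\hat q(x)e(x)$. The same argument works with $P$ and $\hat P$ exchanged. The triangle inequality, Cauchy–Schwarz and marginalization then give, for every $h$,

$$\sum_{x\text{ at step }h}\big(\sqrt{q(x)}-\sqrt{\hat q(x)}\big)^2\le H\min\{\langle\hat q,e\rangle,\langle q,e\rangle\}.\tag{6}$$

In particular, $p(\sqrt q-\sqrt{\hat q})^2\le H\langle\hat\nu,e\rangle\le\gamma$ entrywise. Together with (2),

$$(\sqrt\nu-\sqrt{\hat\nu})^2\le(\sqrt\mu-\sqrt{\tilde\mu})^2+p(\sqrt q-\sqrt{\hat q})^2\le4\gamma.$$

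Thus $|\nu-\hat\nu|\le4\sqrt\gamma(\sqrt{\hat\nu}+\sqrt\gamma)\le6\sqrt{\gamma(\hat\nu+\gamma)}$. We obtain the entrywise bounds

$$|1-\nu w|\le7\sqrt{\gamma w},\quad|1-\nu v|\le7\sqrt{(\gamma+\xi)v},\quad p|q-\hat q|\le3\sqrt{\gamma/w},\quad e\le3\gamma w.\tag{7}$$

The third uses $p|q-\hat q|\le\sqrt\gamma(2\sqrt{\hat\nu}+\sqrt\gamma)$. The fourth uses $e\hat\nu\le\gamma$ and $e\le2$. From the definitions, (7) and $\zeta\le\tilde\mu$, we also have

$$\gamma w\le(\gamma+\xi)v\le1,\quad\nu v\le\nu w\le8,\quad yw\le1/p,\quad b\le150H\min\{1,\sigma w\}.\tag{8}$$

### A.2. Bounding the Bias

Write $P\phi(x)=\sum_{s'}P(s'|x)\phi(s')$. Averaging over the coin gives $\mathbb E\hat\ell=\nu v\bar\ell\in[0,8]$. Hence $\phi=\mathbb E\hat V$ takes values in $[0,8H]$. Define

$$\Delta=\bar\ell+P\phi-\mathbb E\hat Q=(1-\nu v)\bar\ell+(P-\hat P)\phi.$$

Total variation is at most $D_{\rm H}$, so (7) and (8) give

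$$|\Delta|\le7\sqrt{(\gamma+\xi)v}+8H\sqrt e\le21H\sqrt{(\gamma+\xi)v}.$$

In particular, $|(1-\nu w)\Delta|\le b$.

Given the coin, the two halves are independent, and each contains $m\nu(x)$ visits to $x$ in expectation. The weighted sum in step 5 therefore has mean $\nu w\Delta$. With $f(s,a)=\bar\ell(s,a)+P\phi(s,a)-\phi(s)$, we get

$$\mathbb Eg=f-(1-\nu w)\Delta-b,\qquad\text{so}\qquad f-2b\le\mathbb Eg\le f.$$

Both $q$ and $q^\pi$ are occupancies under $P$, so telescoping gives $\langle q-q^\pi,\bar\ell\rangle=\langle q-q^\pi,f\rangle$. Next, $f-\Delta=\mathbb E\hat Q-\phi$ has mean zero under $\pi_k(\cdot|s)$ at every state. Both $q$ and $\hat q$ are induced by $\pi_k$, so $\langle q-\hat q,f\rangle=\langle q-\hat q,\Delta\rangle$. Consequently,

$$\begin{aligned}\langle q-q^\pi,\bar\ell\rangle&\le\langle\hat q-q^\pi,\mathbb Eg\rangle+2\langle\hat q,b\rangle+\langle q-\hat q,\Delta\rangle\\&\le\langle\hat q-q^\pi,\mathbb Eg\rangle+363\,HN\sigma/p.\end{aligned}\tag{9}$$

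The last step uses the entrywise bounds $\hat qb\le150H\sigma/p$ and $|q-\hat q||\Delta|\le63H\sigma/p$.

### A.3. Bounding the Stability Term

Each half contains at most $2m$ trajectories. Hence $0\le\hat\ell\le2/\xi$, and $\hat Q$, $\hat V$ and every summand in step 5 are at most $2H/\xi$ in absolute value. By (8), on every sample path,

$$y|g|\le4H/\xi+4H/(p\xi)+300H\le M/2.$$

This verifies the condition of Lemma 1.

Put $\omega=1+w/m$ and $d=H+|U|/(mp)$. We have $w\le1/\tilde\mu$ outside $U$ and $w\le1/(py)$ on $U$. Using also the constraint in $\mathcal K_k$,

$$\frac{\alpha_x}{y(x)}+\frac{\lambda_x}{y(x)^2}\ge\frac{\omega(x)}{\eta y(x)},\qquad\langle\hat q,\omega\rangle\le H+\frac{c+|U|/p}m\le2d.\tag{10}$$

Fix $x$, and consider independent variables $X_i$, one for each of the $2m$ potential trajectories of a half. Suppose $X_i$ vanishes unless trajectory $i$ is received and visits $x$, and has second moment at most $\chi$ given that event. Then $|\sum_i\mathbb EX_i|\le m\nu\sqrt\chi$ and $\sum_i\mathbb EX_i^2\le m\nu\chi$. By (8),

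$$\mathbb E\Big(\frac wm\sum_iX_i\Big)^2\le64\,\omega\chi.\tag{11}$$

Applied to $I$, conditionally on the coin, this gives $\mathbb E\hat\ell^2\le64\omega$.

Now condition on the coin and the data in $I$. A summand in step 5 equals $\ell_t(x)-\hat\ell(x)+\hat V(s')-\hat P\hat V(x)$. Since $P\le2\hat P+2(\sqrt P-\sqrt{\hat P})^2$, inequality (11) applies to $I'$ with

$$\chi(x)\lesssim1+\hat\ell(x)^2+\mathrm{Var}_{\hat P(\cdot|x)}(\hat V)+e(x)H^2/\xi^2.$$

The conditional mean of $g(x)^2/\omega(x)$ is therefore at most a constant times

$$(\hat Q(x)-\hat V(s))^2+\mathrm{Var}_{\hat P(\cdot|x)}(\hat V)+1+\hat\ell(x)^2+e(x)H^2/\xi^2+b(x)^2.\tag{12}$$

Along a trajectory $x_1,\dots,x_H$ of $\pi_k$ under $\hat P$,

$$\sum_h\hat\ell(x_h)-\hat V(s_1)=\sum_h\big(\hat Q(x_h)-\hat V(s_h)\big)+\sum_h\big(\hat V(s_{h+1})-\hat P\hat V(x_h)\big).$$

The $2H$ terms on the right are orthogonal martingale differences. So the $\hat q$-weighted sum of the first two terms of (12) equals the variance of $\sum_h\hat\ell(x_h)$. This is at most $H\langle\hat q,\hat\ell^2\rangle$, whose expectation is $O(Hd)$ by (10).

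The third and fourth terms contribute $O(d)$. For the last two, use $\langle\hat q,e\rangle\le\gamma/(pH)$ and $\langle\hat q,b^2\rangle\lesssim H^2N\sigma/p$. Finally, (12) is $O(H^2/\xi^2)$, so changing the weights from $\hat q$ to $y$ adds $O(N\zeta H^2/\xi^2)=O(Hd)$. Since $\eta H\le1$, we conclude that

$$\mathbb E\sum_x\frac{\eta\,y(x)g(x)^2}{\omega(x)}\lesssim\eta Hd+\frac{\eta H\gamma}{p\xi^2}+\frac{HN\sigma}p.\tag{13}$$

### A.4. Summing the Errors

Let $\Gamma=m\,\mathbb E\sum_{k\text{ live}}\gamma_k$. From $\hat q\le2q+2(\sqrt q-\sqrt{\hat q})^2$, $e\le2$ and (6), we get $\langle\hat q,e\rangle\le6H^2\langle q,e\rangle$. By (2), $\tilde\mu\le2\mu+8\iota/n$. Hence

$$\gamma_k\lesssim HN\iota/n+H^3\langle\nu_k,e_k\rangle.$$

The increment $\mathrm{cnt}_{k+1}(x)-\mathrm{cnt}_k(x)$ is at most $4m$ and has conditional mean $2m\nu_k(x)$. On every sample path,

$$\sum_k\big(\mathrm{cnt}_{k+1}(x)-\mathrm{cnt}_k(x)\big)e_k(x)\lesssim m+S\iota^2.$$

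Indeed, blocks that start with count below $4m$ contribute at most $16m$. In each other block the count at most doubles, so the contribution is at most $8S\iota\log(\mathrm{cnt}_{k+1}(x)/\mathrm{cnt}_k(x))$. These logarithms telescope.

There are at most $n/(2m)$ live blocks, and $m,S\lesssim N^2/H^2$. Using $\sigma_k\le\gamma_k+\sqrt{\xi\gamma_k}$ and Cauchy–Schwarz for the second bound,

$$\Gamma\lesssim N^4\iota^2,\qquad m\,\mathbb E\sum_{k\text{ live}}\sigma_k\le\Gamma+\sqrt{\xi T\Gamma}\lesssim\iota^2\sqrt T/N.\tag{14}$$

### A.5. Combining All Pieces

For any $q\in\mathcal K_1$ and $y=q+\zeta\mathbf 1$, we have $|\log y|\le\iota$ and

$$\eta\sum_x\alpha_xy(x)\le H+N\zeta+(c+N\zeta T)/m\le4H.$$

Therefore $|\Psi(y)|\lesssim\iota(d/\eta+NM)$.

Apply Lemma 1 pathwise to the live blocks, with the sets $\mathcal K_k+\zeta\mathbf 1$. By (5), (9), (10) and (13), the expected regret is at most a constant times

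$$\frac{\iota md}\eta+\eta HdT+\iota mNM+\frac{\eta H\Gamma}{p\xi^2}+\frac{HN}p\,m\,\mathbb E\sum_{k\text{ live}}\sigma_k+mH.$$

Since $m/\eta=\eta HT=\sqrt{mHT}$, the first two terms are $O\big(\iota H\sqrt T(\sqrt c+|U|/(p\sqrt c))\big)$. By (14), the other four are, in order,

$$O(\iota HN^9/p),\quad O\big(\iota^2N^{17}/(p\sqrt T)\big),\quad O(\iota^2H\sqrt T/p),\quad O(N^2).$$

Each is $O(\iota^2H\sqrt T/p)$ because $T\ge N^{18}$. ∎

## B. Meta Algorithm: Proof of Theorem 3

Fix $\pi$ and $\theta$. Episode 1 and the stages with $n<25\iota\sqrt T$ cost $O(\iota H\sqrt T)$ in total. Consider any other stage. By Lemma 2, condition (2) fails with probability at most $1/T$, which costs at most $H$. Condition on a history before the stage for which (2) holds.

**Choosing a copy.** All copies have valid inputs, since $H\le c_j\le4N^2/\beta$.

We claim that $U_j\supseteq\{x:\mu(x)<\theta\}$ whenever $2^j\beta\ge u_\theta$. This is trivial for $\theta=0$. Otherwise $n\ge25\iota/\theta$, so by (2), $\mu(x)<\theta$ implies $\tilde\mu(x)<2\theta$. Since $\tilde\mu\ge\mu$, at most $u_\theta$ pairs have $\tilde\mu<2\theta$. All of them therefore belong to $U_j$.

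Let $j$ be the least index with $2^j\beta\ge u_\theta$ and $c_j\ge\mathcal C_\theta(\pi)$. If there is none, take $j=J$; then $U_J=\mathcal X$ and $c_J<\mathcal C_\theta(\pi)$. In both cases,

$$\sum_{x\notin U_j}\frac{q^\pi(x)}{\tilde\mu(x)}\le c_j,\qquad\sqrt{c_j}\le\max\Big\{\sqrt\beta,\ 2\sqrt{\mathcal C_\theta(\pi)},\ \frac{2u_\theta}{\sqrt\beta}\Big\}.\tag{15}$$

Let $\pi_t^j$ be the proposal of copy $j$, and let $\rho_j$ be the last value of $\rho_{t,j}$ in the stage.

**Base-level regret.** Copy $j$ has at most one run for each power of two $\rho\le2T$, and hence at most $\iota$ runs. During a run, it receives its own trajectory with conditional probability exactly $1/\rho$. Restarts are decided before the episode in which they take effect.

For the analysis, continue each discarded run to the end of the stage with independently simulated feedback. Theorem 2 then applies conditionally on the start of the run, with $\tau$ its last real episode. We have $1+|U_j|/\sqrt{c_j}\le2\sqrt\beta$, and the values of $\rho$ used sum to at most $2\rho_j$. Thus

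$$\mathbb E\sum_t\langle q^{\pi_t^j}-q^\pi,\ell_t\rangle\le\kappa\iota^3H\sqrt{c_jT}+2B\,\mathbb E\rho_j.\tag{16}$$

**Meta-level regret.** Write $G_t=\hat L_t-r_t$, where $r_{t,i}=4B(\rho_{t,i}-\rho_{t-1,i})$. For each $i$, the bonus $r_{t,i}$ is nonzero at most $\iota$ times. At those times $z_{t,i}\rho_{t,i}<2$, so $z_{t,i}r_{t,i}\le8B$. Also $z_{t,i}\hat L_{t,i}\le H$ and $J+1\le\iota$. Hence

$$z_{t,i}|G_{t,i}|\le8B,\qquad\sum_t\langle z_t,r_t\rangle\le8B\iota^2,\qquad\sum_{t,i}z_{t,i}^2G_{t,i}^2\le H^2T+64B^2\iota^2.$$

Let $z^*$ put mass $1/T$ on each $i\ne j$ and the remaining mass, which is at least $1/2$, on $j$. Then $\sum_t\langle z^*,r_t\rangle\ge2B\rho_j$.

Apply Lemma 1 with $\alpha_i=0$ and $\lambda_i=16B$. The regularizer takes values in $[0,16B\iota^2]$, and $B\ge H\sqrt T$. Therefore

$$\sum_t\langle z_t-z^*,\hat L_t\rangle\le O(B\iota^2)-2B\rho_j.$$

The conditional mean of $\hat L_{t,i}$ is $\langle q^{\pi_t^i},\ell_t\rangle$. Replacing $z^*$ by the point mass on $j$ costs at most $HJ$ in expectation, so

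$$\mathbb E\sum_t\langle q^{\pi_t}-q^{\pi_t^j},\ell_t\rangle\le O(B\iota^2)-2B\,\mathbb E\rho_j.\tag{17}$$

**Combining the two levels.** Adding (16) and (17) cancels $\mathbb E\rho_j$. Since $c_j\ge\beta$, the stage costs $O(\iota^4H\sqrt{c_jT})$. There are at most $\iota$ stages, so (15) gives (3). ∎

## C. Lower Bounds

*Proof of Theorem 4.* Fix a finite $c\ge8H$ and let $D=\lfloor H/4\rfloor\ge2$. Among integers $d\ge0$ and $A'\in[A]$ with $2^{d+1}+2\le S$, maximize $K=D2^dA'$ subject to $K\le c/24$. The choice $(d,A')=(0,1)$ is feasible. Increasing either parameter by one at most doubles $K$, so $K\gtrsim\min\{c,N\}$.

**The MDP.** It has a waiting state, two absorbing states called good and bad, and a binary tree of depth $d$. A *fair move* leads to good or bad with equal probability. Unlisted actions copy action 1.

- At step 1, action 1 makes a fair move and action 2 leads to the waiting state.
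- In the waiting state at steps $2,\dots,D+1$, action 1 stays and action 2 leads to the root. At step $D+2$ the waiting state makes a fair move.
- At an internal node, actions 1 and 2 lead to the two children.
- A *door* consists of an entry step, a leaf and one of $A'$ actions at that leaf, so there are $K$ doors. A door leads to bad with the probability specified in Lemma 3, and otherwise to good.

The loss is 1 in the bad state during the last $D$ steps, and 0 elsewhere. Every trajectory is absorbed by step $D+d+3$, which is at most $H-D+1$ because $d+1\le\log_2S\le H/4$. The total loss is thus $D$ times the indicator of reaching bad.

**The behavior policy.** Put $\vartheta=6/c$, so that $K\vartheta\le1/4$. At step 1, the behavior policy takes each of the first two actions with probability $1/2$. At each entry step, it enters the tree with unconditional probability $2^dA'\vartheta$. In the tree it chooses uniformly among the listed actions, and otherwise it takes action 1. It therefore opens each door with probability $\vartheta$.

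**Coverage.** Consider the safe policy, which makes a fair move at step 1, and the $K$ deterministic door policies. All take action 1 after absorption. In every instance, the pairs they use at step 1, while waiting, or after absorption have $\mu\ge1/4$.

Along the entry and the tree path, the values of $1/\mu$ sum to at most $\vartheta^{-1}(1+\sum_{i=0}^d2^{-i})\le3/\vartheta$. So the safe policy has coverage ratio at most $4H$, and each door policy has coverage ratio at most $4H+c/2\le c$.

**The bound.** Lemma 3 with $B_0=\mathcal R(8H)=H\sqrt{\beta T}$ gives

$$\mathcal R(c)\gtrsim H\sqrt T\min\Big\{\sqrt T,\ \frac{\min\{c,N\}}{\sqrt\beta},\ \sqrt c\Big\}.$$

At $c=8H$ this reads $\sqrt\beta\gtrsim\min\{H/\sqrt\beta,\sqrt H\}$, so $\beta\gtrsim H$. Since $T\ge N^2$, the term $\sqrt T$ can then be dropped from the minimum.

By monotonicity, we also have $\mathcal R(c)\ge H\sqrt{\beta T}$. Add the two bounds and use $\sqrt\beta+c/\sqrt\beta\ge2\sqrt c$. The case $c=\infty$ follows by monotonicity. ∎

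*Proof of Theorem 1.* Letting $\theta\to\infty$ shows $\mathcal W_\beta\le A$. If $\theta\ge1/A$, then $u_\theta\ge A/2$; otherwise $\theta^{-1/2}>\sqrt A$. Hence $\mathcal W_\beta\ge\sqrt A/2\ge\sqrt\beta/2$.

(i) Choose $\theta$ attaining the infimum within a factor of 2. Then $\theta\ge1/(4A^2)\ge T^{-1/2}$ and $\mathcal C_\theta(\pi)\le1/\theta$. Apply (3) with this $\theta$ and with $\theta=0$.

(ii) Take $\theta=4/\mathcal W_\beta^2$. The definition of $\mathcal W_\beta$ gives $u_\theta\ge\mathcal W_\beta\sqrt\beta/2$. If $u_\theta\le2$, then $\mathcal W_\beta\le4$, and the classical $\Omega(\sqrt T)$ lower bound for two actions with full information suffices (Cesa-Bianchi & Lugosi, 2006).

Otherwise, let the doors be the actions with $\pi^{\rm B}(a)<2\theta$, other than the favored one. There are $K\ge\max\{2,u_\theta/2\}$ of them. Draw independent Bernoulli losses, and apply Lemma 3 with $D=1$, $\vartheta=2\theta$ and $B_0=\sqrt{\beta T}$. Its hypothesis holds by averaging over loss sequences. It gives expected regret $\Omega(\mathcal W_\beta\sqrt T)$, which some fixed loss sequence must attain. ∎

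## D. Supporting Lemmas

The first two lemmas are standard, and the third extends the argument of Lattimore (2015). We include their proofs.

**Lemma 1.** *Let $\mathcal K_1\supseteq\dots\supseteq\mathcal K_K$ be nonempty compact convex sets of positive vectors. Let $\Psi(y)=\sum_i(\alpha_iy_i\log y_i-\lambda_i\log y_i)$ with $\alpha_i\ge0$ and $\lambda_i>0$. Let $y_k$ minimize $F_k=\Psi+\langle\cdot,\sum_{j<k}g_j\rangle$ on $\mathcal K_k$. If $y_{k,i}|g_{k,i}|\le\lambda_i/2$ for all $k,i$, then every $y^*\in\mathcal K_K$ satisfies*

$$\sum_k\langle y_k-y^*,g_k\rangle\le\Psi(y^*)-\Psi(y_1)+\sum_{k,i}\frac{2g_{k,i}^2}{\alpha_i/y_{k,i}+\lambda_i/y_{k,i}^2}.$$

*Proof.* Set $y_{K+1}=y^*$, and let $D_\Psi$ be the Bregman divergence. Since $y_{k+1}\in\mathcal K_k$, first-order optimality gives

$$F_{k+1}(y_{k+1})-F_k(y_k)\ge D_\Psi(y_{k+1},y_k)+\langle y_{k+1},g_k\rangle.$$

After summing over $k$, it remains to bound $g(y-y')-D_\psi(y',y)$ in each coordinate, where $\psi$ is that coordinate's regularizer.

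For $y'\ge2y$, the derivative in $y'$ is at most $|g|-\lambda/(2y)\le0$. On $(0,2y]$ we have $\psi''\ge\psi''(y)/4$. There the expression is at most $g(y-y')-\psi''(y)(y-y')^2/8\le2g^2/\psi''(y)$. ∎

**Lemma 2.** *If $\bar z$ is the average of $n$ independent Bernoulli variables with mean $z$, then $\Pr\big(|\sqrt{\bar z}-\sqrt z|>\sqrt{\iota/n}\big)\le2e^{-\iota}$.*

*Proof.* Apply the Chernoff bound to each tail and use $\mathrm{kl}(z',z)\ge(\sqrt{z'}-\sqrt z)^2$. ∎

**Lemma 3.** *Consider instances $0,1,\dots,K$, with $K\ge2$. Each trajectory opens at most one of $K$ doors, and its loss is $D$ times a Bernoulli variable. The mean of this variable is $1/2$ if no door is opened, $1/2-\varepsilon$ for door $i$ in instance $i$, and $1/2+\varepsilon$ for a door otherwise. The instances differ in nothing else, and $\pi^{\rm B}$ opens each door with probability at most $\vartheta$. Let*

$$\varepsilon=\min\Big\{\frac14,\ \frac{DK}{256B_0},\ \frac1{16\sqrt{\vartheta T}}\Big\}.$$

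*Suppose the expected regret in instance 0 against a policy opening no door is at most $B_0$. Then in some instance $i$, the expected regret against a policy always opening door $i$ is at least $D\varepsilon T/4$.*

*Proof.* Let $T_i$ count the learner's openings of door $i$, and choose $i$ minimizing $\mathbb E_0T_i$. The regret in instance 0 equals $D\varepsilon\sum_j\mathbb E_0T_j$. Hence $\mathbb E_0T_i\le\min\{B_0/(D\varepsilon K),T/2\}$.

We have $\mathrm{kl}(\frac12+\varepsilon,\frac12-\varepsilon)\le16\varepsilon^2$. By the chain rule, the divergence between all observations in instances 0 and $i$ is at most $16\varepsilon^2(\mathbb E_0T_i+\vartheta T)\le1/8$.

Pinsker's inequality gives $\mathbb E_iT_i\le T/2+T/4$. In instance $i$, each episode that does not open door $i$ costs at least $D\varepsilon$ in expectation. ∎
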